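# Honest and adaptive confidence balls for all decreasing densities using projection-posterior and step counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global uncertainty quantification for a decreasing density on the half-line, without assuming boundedness, smoothness, tail decay or self-similarity. The projection-posterior is the law of the slope of the least concave majorant of a draw from a Dirichlet process posterior. For a scale of distances running from $\mathbb L_1$ to Hellinger, we find its exact contraction rate at every decreasing density. No estimator improves on the order of this rate throughout a ball of comparable radius. We show that every credible ball, inflated by a constant, is a confidence set for the entire class once the sample size passes a threshold. The constant and the threshold depend only on the credibility level, the confidence level and the prior mass. Balls centered at the Grenander estimator have radius of the order of the contraction rate. Some inflation is necessary, and our constant is not explicit. We also prove an exact finite-sample identity for the Grenander estimator. It gives an explicit Hellinger ball, with squared radius $\{3.4K_n+2\log(1/\beta)\}/n$, where $K_n$ is the number of steps of the estimator. This ball adapts to the same rate and has coverage at least $1-\beta$ for every $n$ and every decreasing density.

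**Keywords:** Monotone density; projection-posterior; credible ball; honest confidence set; Grenander estimator; degrees of freedom

## 1. Introduction

Suppose that $n$ independent observations come from a density on $(0,\infty)$ about which nothing is known except that it decreases. The maximum likelihood estimator, due to Grenander [14], needs no tuning, and its accuracy depends strongly on the truth. Its $\mathbb L_1$-error is of order $n^{-1/2}$ at a step function and $n^{-1/3}$ at a regular strictly decreasing density. Over the whole class no estimator is uniformly consistent (Birgé [3, 4]). We ask whether the data reveal how accurate the estimator is. More precisely, we seek a confidence ball that is *honest*, meaning that it has the stated coverage at every decreasing density, and *adaptive*, meaning that its radius follows the difficulty of the density at hand.

Several related frequentist constructions exist. Hengartner and Stark [17] gave finite-sample envelopes for shape-restricted densities, and Dümbgen [12] gave bands for shape-restricted curves. The widths of both carry a logarithmic factor. Intervals for a single function value were studied by Cai et al. [5] and Deng et al. [11]. Closest to our question is Bellec [2], who built honest adaptive balls in Gaussian isotonic regression from the number of jumps of the least squares estimator. Meyer and Woodroofe [21] had identified that number as the degrees of freedom of the fit. These two works rely on Gaussian noise of constant variance. A general decreasing density can have poles, heavy tails and regions with very few observations, where such an approximation fails.

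On the Bayesian side, contraction rates with logarithmic factors were obtained by Salomond [23], Martin [20] and Jongbloed et al. [18]. Contraction does not imply coverage (Cox [8]). In adaptive smoothing problems even inflated credible balls can fail unless some truths are excluded (Szabó et al. [25]). An alternative to a constrained prior is to project an unconstrained posterior (Lin and Dunson [19], Astfalck et al. [1]). Chakraborty and Ghosal [7] did this for bounded decreasing densities. They obtained the $\mathbb L_1$-rate $n^{-1/3}$ on the unit interval. They also found the limiting coverage of a credible interval at a point where the density has a negative derivative, and numerically this coverage exceeds the credibility. See [6] for regression and Wang and Ghosal [26] for several variables. These coverage results concern one point of one fixed, locally smooth function.

Here we prove that the projection-posterior measures its global error correctly, up to a constant factor, at all decreasing densities. We work with the posterior of [7] with the binning removed, so there is no number of bins to choose. The main step is a lower bound on its spread that is uniform over the class. The same bound shows that the projection-posterior serves as a least favorable prior, which gives local optimality of the rate.

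We then obtain explicit constants by a different argument. A likelihood ratio with the Grenander estimator in the numerator uses the data twice. We show that a simple modification of it, which treats the observations at the jumps separately, has expectation exactly one. This yields a finite-sample Hellinger ball whose radius is read off from the number of steps. The idea of using that number is from [2, 21]. To our knowledge, the identity and the resulting guarantee for densities are new.

Section 2 describes the posterior and the rate. The results are stated in Section 3 and proved in Section 4. Section 5 gives an application to testing. Auxiliary lemmas are proved in the appendix.

## 2. Setup, prior and projection-posterior

Let $\mathcal F$ be the set of all nonincreasing, left-continuous probability densities on $(0,\infty)$. The data $D_n=(X_1,\dots,X_n)$ are i.i.d. from $g_0\in\mathcal F$, with distribution function $G_0$. We write $P_0$ and $E_0$ for probability and expectation under $g_0$.

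For a finite measure $\mu$ on $(0,\infty)$, its monotone projection $\mathcal M\mu$ is the left derivative of the least concave majorant of $x\mapsto\mu(0,x]$ on $[0,\infty)$; see [15]. Equivalently,
$$
\mathcal M\mu(x)=\inf_{0\le a<x}\ \sup_{b\ge x}\ \frac{\mu(a,b]}{b-a}.\tag{2.1}
$$
The Grenander estimator is $\hat g_n=\mathcal M(n^{-1}\sum_i\delta_{X_i})$. An observation at which $\hat g_n$ jumps is called a *knot*. The largest observation is always a knot. Let $\mathcal K$ be the set of indices of the knots, so that $K_n=|\mathcal K|$ is the number of steps.

Give the sampling distribution $G$ a Dirichlet process prior [13] whose base measure $\alpha$ on $(0,\infty)$ has finite mass $|\alpha|$. A posterior draw can be written as
$$
G=\frac{V_0Q+\sum_{i=1}^nV_i\delta_{X_i}}{V_0+\sum_{i=1}^nV_i},\tag{2.2}
$$
where $Q$ is a draw from the prior, $V_0\sim\mathrm{Gamma}(|\alpha|,1)$, and $V_1,\dots,V_n$ are standard exponential, all independent. We allow $|\alpha|=0$, which gives the Bayesian bootstrap [22]. The *projection-posterior* $\Pi(\cdot\mid D_n)$ is the conditional law of $g^*=\mathcal MG$. On any partition into bins, (2.2) has the conjugate Dirichlet form used in [7]. Our results concern the unbinned version.

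For $p\ge1$ put
$$
d_p(f,g)=\Big(\int|f^{1/p}-g^{1/p}|^p\Big)^{1/p}.
$$
Thus $d_1$ is the $\mathbb L_1$-distance and $d_2$ is the Hellinger distance. For finite measures, $d_p$ is defined through densities with respect to any dominating measure.

To describe the rate, we measure position by the expected number of observations to the left. Let $x(u)=G_0^{-1}(u/n)$ for $0\le u\le n$, where $x(0)=0$ and $x(n)\le\infty$ is the end of the support. For $0<u<n$ let $\lambda(u)=ng_0(x(u))$. Then $\lambda$ is nonincreasing and $dx=du/\lambda(u)$. Define the *local sample size*
$$
m(u)=1\vee\sup\big\{0<t<\min(u,n-u):\ \lambda(u-t)\le e^{1/\sqrt t}\lambda(u+t)\big\}.\tag{2.3}
$$
It is the half-width of the largest window over which the relative change of the density stays within the sampling noise. The rate is
$$
\rho_p=\rho_{n,p}(g_0)=\Big(\frac1n\int_0^nm(u)^{-p/2}\,du\Big)^{1/p}.\tag{2.4}
$$

If $t$ belongs to the set in (2.3), so does every smaller positive number. Moreover, $t-|u-u'|$ belongs to the corresponding set for $u'$ whenever it is positive. Hence $m$ is 1-Lipschitz. Since $m(u)\le1\vee\min(u,n-u)$,
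$$
\rho_p\ge n^{-1/2},\qquad\text{and}\qquad n\rho_p^p\ge1+\log n\quad\text{for }p\le2.\tag{2.5}
$$

Constants $c,C,M,n_0$ may depend on $|\alpha|$ and on quantities fixed in the statement in which they occur. They never depend on $n$, $g_0$ or $p$. An estimator is a measurable function of the data whose values are probability densities.

## 3. Main results

The first theorem identifies $\rho_p$ as the error of the projection-posterior, as its spread, and as a local lower bound for all estimators.

**Theorem 3.1 (Exact rate at every decreasing density).** *Let $1\le p\le2$. For all $n$ and all $g_0\in\mathcal F$,*

*(a) $E_0d_p^p(\hat g_n,g_0)+E_0E[d_p^p(g^*,g_0)\mid D_n]\le C\rho_p^p$.*

*Further, for every $\delta>0$ there are $c,C,n_0>0$ such that the following hold for all $n\ge n_0$, all $g_0\in\mathcal F$ and every estimator $\tilde g$, with $\rho_p=\rho_{n,p}(g_0)$.*

*(b) $E_0\Pi(d_p(g^*,\tilde g)\le c\rho_p\mid D_n)\le\delta$.*

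*(c) There is $g\in\mathcal F$ with $d_p(g,g_0)\le C\rho_p$ and $P_g(d_p(\tilde g,g)\le c\rho_p)\le\delta$.*

Taking $\tilde g=g_0$ in (b) shows that the posterior contracts no faster than $\rho_p$. The upper bound for $\hat g_n$ is in the spirit of Birgé [4] and Zhang [28]. The lower bounds are what make coverage possible. Familiar rates are special cases.

**Proposition 3.2.** *Let $1\le p\le2$ and $\pi_j=P_0(e^j<g_0(X_1)\le e^{j+1})$. Then*
$$
\rho_p^p\le Cn^{-p/3}\sum_{j\in\mathbb Z}\pi_j^{1-p/3}.
$$
*The sum is finite if $E_0|\log g_0(X_1)|^q<\infty$ for some $q>p/(3-p)$. If $g_0$ has $k$ steps, then $\rho_1\le3\sqrt{k/n}$ and $\rho_2^2\le4(k/n)\log(1+n/k)$.*

Thus polynomial tails and poles are compatible with the rate $n^{-1/3}$. The half-line result in [7, Theorem 6.1] assumes a bounded density and has a logarithmic factor even for exponential tails.

We now turn to coverage. Call a pair of statistics $(\tilde g,R)$ a *$(1-\gamma)$-credible ball* if $\Pi(d_p(g^*,\tilde g)\le R\mid D_n)\ge1-\gamma$. Let $R_{n,p}$ be the smallest such radius for the center $\hat g_n$.

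**Theorem 3.3 (Coverage of credible balls).** *Let $1\le p\le2$ and $\beta,\gamma\in(0,1)$.*

*(a) (Honesty) There are $M$ and $n_0$, depending only on $\beta,\gamma,|\alpha|$, such that for $n\ge n_0$ every $(1-\gamma)$-credible ball satisfies*
$$
\inf_{g_0\in\mathcal F}P_0\big(d_p(g_0,\tilde g)\le MR\big)\ge1-\beta .
$$

*(b) (Adaptation) For all $n$ and $g_0\in\mathcal F$, $E_0R_{n,p}^p\le C\rho_p^p/\gamma$.*

*(c) (A factor free of the levels) Let $\bar R=E[d_1(g^*,\hat g_n)\mid D_n]$. There are $M_0$ and $n_1$, depending only on $|\alpha|$, such that for $n\ge n_1$,*
$$
\inf_{g_0\in\mathcal F}P_0\Big(d_1(g_0,\hat g_n)\le M_0\bar R+(2+4M_0)\sqrt{\log(1/\beta)/(2n)}\Big)\ge1-\beta .
$$

**Remark 3.1.** The radius in (b) is locally optimal in the following sense. Apply Theorem 3.1(c) to the center of any ball with coverage $1-\beta$ over $\mathcal F$. At some decreasing density within $C\rho_p$ of $g_0$, its radius exceeds $c\rho_p$ with probability at least $1-\beta-\delta$.

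Our proof does not give a usable numerical value of $M$. Explicit constants come from the next result. For $0\le s<1$ define
$$
\mathcal E_s=(1-s)^{K_n-1}\prod_{i\notin\mathcal K}\Big(1-s+s\,\frac{\hat g_n(X_i)}{g_0(X_i)}\Big).
$$

**Theorem 3.4 (An exact identity).** *For every $n$, every $g_0\in\mathcal F$ and every $0\le s<1$, we have $E_0\mathcal E_s=1$.*

Universal inference [27] obtains a likelihood ratio with expectation at most one by splitting the sample. No splitting is needed here. Comparing coefficients of $s(1-s)^{n-2}$ in the identity gives
$$
E_0\sum_{i\notin\mathcal K}\Big(\frac{\hat g_n(X_i)}{g_0(X_i)}-1\Big)=E_0K_n-1,
$$
which is a density counterpart of the degrees of freedom formula in [21].

**Theorem 3.5 (An explicit confidence ball).** *Let $\beta\in(0,1)$.*

*(a) For every $n$, every $g_0\in\mathcal F$ and every fixed $s\in(0,1)$, with probability at least $1-\beta$,*
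$$
nd_2^2(\hat g_n,g_0)\le2K_n+\frac{K_n-1}{s}\log\frac1{1-s}+\frac1s\log\frac1\beta .
$$
*In particular, the Hellinger ball about $\hat g_n$ with squared radius $r_n^2=\{3.4K_n+2\log(1/\beta)\}/n$ has coverage at least $1-\beta$.*

*(b) For every $n$ and $g_0\in\mathcal F$, $E_0r_n^2\le C\rho_2^2+2\log(1/\beta)/n$, where $C$ is an absolute constant.*

*(c) For all $\epsilon>0$ and $B\ge1$ there is $C=C(\epsilon,B,\beta)$ such that*
$$
P_0\big(4nd_2^2(\hat g_n,g_0)\le(1+\epsilon)K_n+C\big)\ge1-\beta
$$
*for all $n$ and all $g_0\in\mathcal F$ whose positive values lie within a factor $B$ of each other. At the uniform density, $4nd_2^2(\hat g_n,g_0)/K_n\to1$ in probability.*

In a multinomial model with $k$ fixed cells, $4nd_2^2$ is asymptotically $\chi^2_{k-1}$. Part (c) says that, to first order, the same upper bound holds although the cells are chosen from the data and $g_0$ need not be a step function. It also says that the leading constant is sharp.

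Over all of $\mathcal F$, larger constants are unavoidable.

**Proposition 3.6.** *There is a sequence $g_{0,n}\in\mathcal F$ along which, in probability, $K_n/n\to1$, $d_p^p(\hat g_n,g_{0,n})\to2$ for $p=1,2$, $R_{n,1}\to2/e$ and $R_{n,2}^2\to2-\sqrt\pi$.*

Hence Theorem 3.3(a) requires $M\ge e$ for $\mathbb L_1$-balls and $M>2.96$ for Hellinger balls. The conservativeness of pointwise intervals observed in [7] therefore does not extend to uninflated balls uniformly over $\mathcal F$. Also, the coefficient of $K_n$ in Theorem 3.5(a), which tends to 3 as $s\to0$, cannot be reduced below 2.

## 4. Proofs

Let $\mu=\sum_{i=1}^nV_i\delta_{X_i}$, with $V_i$ as in (2.2), and let $g^\circ=\mathcal M\mu/\sum_{i=1}^nV_i$. Unmarked probabilities and expectations refer to the joint law of the data and the weights. Put $F(x)=\mu(0,x]$ and let $\hat F$ be its least concave majorant.

We identify an interval $I=(u,v]\subset(0,n]$ with $(x(u),x(v)]$, and write $S(I)$ and $\hat S(I)$ for the increments of $F$ and $\hat F$ over it. A point $v\in[0,n]$ is a *contact point* if $\hat F(x(v))=F(x(v))$. Both $0$ and $n$ are contact points.

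The first four lemmas are proved in the appendix.

**Lemma 4.1.** *For finite measures $\nu,\nu'$ and $p\ge1$, $d_p(\mathcal M\nu,\mathcal M\nu')\le d_p(\nu,\nu')$.*

**Lemma 4.2.** *(a) For $1\le p\le4$, $Ed_p^p(\hat g_n,g_0)+Ed_p^p(g^\circ,g_0)\le C\rho_p^p$.*

*(b) If $I\subset(0,n)$ has length $L\ge2$, then $P(\hat S(I)<L/4)\le C/L^2$.*

**Lemma 4.3.** *For every $\delta>0$ there is $A_1$ such that, for all $n$, $g_0$ and $u\in(0,n)$, with probability at least $1-\delta$ both $[u-A_1m(u),u]$ and $[u,u+A_1m(u)]$ contain a contact point.*

**Lemma 4.4.** *$E_0K_n\le Cn\rho_2^2$.*

The key lemma says that $g^\circ$ cannot be located to within a small multiple of $\rho_p$, even with the help of a fresh sample from it.

**Lemma 4.5.** *Given the data and the weights, let $D_n'$ be a sample of size $n$ from $g^\circ$. For every $\delta>0$ there are $c,n_0>0$ such that, for $n\ge n_0$, $g_0\in\mathcal F$, $1\le p\le2$ and every estimator $\tilde g=\tilde g(D_n,D_n')$,*
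$$
P\big(d_p(\tilde g,g^\circ)\le c\rho_p\big)\le\delta .
$$

**Proof.** It suffices to obtain the bound $12\delta$.

*Step 1: localization.* Fix $L\ge8$ so that the probability in Lemma 4.2(b) is at most $\delta$. For $1\le j\le\lfloor n/L\rfloor-2$ let $I_j=(jL,(j+1)L]$ and $m_j=m(jL)$. Values of $m$ on the closure of $I_j$ lie within a factor $1+L$ of each other. Put $A=L+(1+L)A_1$ and
$$
J_j=(jL-Am_j,\ jL+Am_j]\cap(0,n].
$$
By Lemma 4.3, applied at both ends of $I_j$, the closure of $J_j$ contains a contact point on each side of $I_j$ with probability at least $1-2\delta$.

Retain only the indices with $m_j\le n/(8A)$. We claim that, for large $n$,
$$
\sum_{j\text{ retained}}m_j^{-p/2}\ge c_1n\rho_p^p,\tag{4.1}
$$
where $c_1>0$ depends only on $\delta$. Indeed, $n\rho_p^p\le3L+L(1+L)\sum_jm_j^{-p/2}$, and the discarded indices contribute at most $n\{n/(8A)\}^{-p/2}$ to this sum. Every $j$ with $jL\le n/(8A)$ is retained, because $m_j\le jL$. So the left side of (4.1) is at least $\lfloor n/(8AL)\rfloor\{n/(8A)\}^{-p/2}$. It is also at least $1/L$, from $j=1$. These bounds give (4.1).

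Fix a retained $j$, and write $I=I_j$ and $J=J_j$. Let $B=S(J)/S(0,n]$, and let $N$ be the number of observations in $J$. Then
$$
EN=nEB=|J|\le2Am_j\le n/4.
$$
By Chebyshev's inequality, $B\le1/2$ and $S(0,n]\le2n$ with probability at least $1-\delta$ for large $n$.

Let $\mathcal G$ consist of $D_n$, the weights outside $J$, and the ratios $V_i/S(J)$ for observations in $J$. Given $\mathcal G$, the variable $S(J)$ is $\mathrm{Gamma}(N,1)$. Between two contact points, $\hat F$ coincides with the least concave majorant of $F$ on any interval containing both. Hence, with probability at least $1-4\delta$,
$$
\int_Ig^\circ=B\zeta,\qquad n\int_Ig^\circ\ge1,\qquad 0<B\le\tfrac12 .\tag{4.2}
$$
Here $\zeta$ is the increment over $I$ of the least concave majorant of $F/S(J)$ on the closure of $J$. It is a function of $\mathcal G$.

*Step 2: $B$ cannot be estimated accurately.* For $\theta\ge0$ let $P^\theta$ be the law of $(\mathcal G,e^\theta S(J),D_n')$. We show that
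$$
\|P^\theta-P^0\|_{\rm TV}\le\theta\sqrt{2Am_j}.\tag{4.3}
$$
The Hellinger affinity between $\mathrm{Gamma}(N,1)$ and its dilation by $e^\theta$ is $\cosh(\theta/2)^{-N}\ge1-N\theta^2/8$. Their total variation distance is therefore at most $\theta\sqrt N/2$.

Next fix the first two coordinates. The conditional law of $D_n'$ under $P^\theta$ arises from that under $P^0$ by multiplying the weights in $J$ by $e^{-\theta}$. This decreases $\log\{B/(1-B)\}$ by $\theta$. Along the way, the normalized weights move in Hellinger distance at speed at most $\sqrt B/2$. By Lemma 4.1, the two sampling densities are within Hellinger distance $\theta\sqrt B/2$. Their $n$-fold products are thus within $\theta\sqrt{nB}/2$ in total variation. Adding the two bounds and taking expectations proves (4.3).

Let $T=\log(\zeta^{-1}\int_I\tilde g)$, a function of $(\mathcal G,D_n')$. For $0<\eta\le1/2$ consider the event
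$$
H=\big\{0<B\le\tfrac12,\ |\log B-T|\le4\eta/\sqrt{m_j}\big\},
$$
viewed as a set of values of $(\mathcal G,S(J),D_n')$. The derivative of $\log B$ with respect to $\log S(J)$ is $1-B$. So, for fixed $(\mathcal G,D_n')$, the event $H$ confines $\log S(J)$ to an interval of length at most $16\eta/\sqrt{m_j}$. With $\theta_l=17l\eta/\sqrt{m_j}$, this gives $\sum_{l=1}^kP^{\theta_l}(H)\le1$. By (4.3),
$$
P(H)\le1/k+17k\eta\sqrt{2A}\le2\delta,
$$
on choosing first $k$ and then $\eta$, both depending only on $\delta$.

*Step 3: summation.* Call $j$ bad if
$$
n\int_I|\tilde g^{1/p}-(g^\circ)^{1/p}|^p\le\eta^pm_j^{-p/2}.
$$
If $j$ is bad, the triangle inequality in $\mathbb L_p(I)$ gives
$$
\Big|\Big(n\int_I\tilde g\Big)^{1/p}-\Big(n\int_Ig^\circ\Big)^{1/p}\Big|\le\eta/\sqrt{m_j}.
$$
Together with (4.2), this implies $H$. Each retained index is therefore bad with probability at most $6\delta$. By Markov's inequality, with probability at least $1-12\delta$ the bad indices carry at most half of the sum in (4.1). On that event $d_p^p(\tilde g,g^\circ)\ge c_1\eta^2\rho_p^p/2$. ∎

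**Proof of Theorem 3.1.** Use the same weights for $g^*$ and $g^\circ$. By $d_p^p\le d_1$, Lemma 4.1 and (2.5),
$$
Ed_p^p(g^*,g^\circ)\le2E\frac{V_0}{V_0+\sum_{i=1}^nV_i}\le\frac{2|\alpha|}n\le\frac{2|\alpha|}{1+\log n}\,\rho_p^p.\tag{4.4}
$$
Part (a) follows from (4.4) and Lemma 4.2(a). By (4.4), $d_p(g^*,g^\circ)/\rho_p\to0$ in probability, uniformly in $g_0$ and $p$. Part (b) therefore follows from Lemma 4.5, applied to an estimator that ignores $D_n'$.

For (c), apply Lemma 4.5 to $\tilde g(D_n')$, and apply Markov's inequality to Lemma 4.2(a). For suitable $c$ and $C$,
$$
P\big(d_p(g^\circ,g_0)\le C\rho_p,\ \ d_p(\tilde g(D_n'),g^\circ)>c\rho_p\big)\ge1-\delta .
$$
Condition on $g^\circ$. Some realization $g$ of it has the stated properties. ∎

**Proof of Proposition 3.2.** Let $I\subset(0,n)$ be an interval on which $\log\lambda$ varies by at most $v$. Suppose that $u\in I$ is farther than $t$ from both ends and that $m(u)<t$. Then $\log\lambda(u-t)-\log\lambda(u+t)>t^{-1/2}$. The integral of the left side over such $u$ is at most $2tv$. Hence
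$$
|\{u\in I:m(u)<t\}|\le2t+2vt^{3/2},\tag{4.5}
$$
and the set is empty for $t\le1$.

The set where $e^j<\lambda/n\le e^{j+1}$ is an interval $I$ of length $n\pi_j$, on which we may take $v=1$. Therefore
$$
\int_Im^{-p/2}\le\frac p2\int_0^\infty t^{-p/2-1}\min(n\pi_j,4t^{3/2})\,dt\le C(n\pi_j)^{1-p/3}.
$$
Summing over $j$ gives the first assertion. The second follows from Hölder's inequality with weights $(1+|j|)^q$.

On a step of length $n_j$ in the variable $u$, the value $m(u)$ is at least one and at least the distance to the nearer end. The integrals of $m^{-1/2}$ and $m^{-1}$ over the step are thus at most $3\sqrt{n_j}$ and $4\log(1+n_j)$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.3.** (a) Let $\delta=\beta(1-\gamma)/2$. If $R\le c\rho_p$, the posterior probability in Theorem 3.1(b) is at least $1-\gamma$. Hence $P_0(R\le c\rho_p)\le\beta/2$ for $n\ge n_0$.

By Theorem 3.1(a), there is $C'$ with $E_0\Pi(d_p(g^*,g_0)>C'\rho_p\mid D_n)\le\delta$. With probability at least $1-\beta/2$, this posterior probability is less than $1-\gamma$. The credible ball then contains a density within $C'\rho_p$ of $g_0$. So, with probability at least $1-\beta$,
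$$
d_p(g_0,\tilde g)\le R+C'\rho_p\le(1+C'/c)R .
$$

(b) Markov's inequality gives $R_{n,p}^p\le\gamma^{-1}E[d_p^p(g^*,\hat g_n)\mid D_n]$. Now use Theorem 3.1(a).

(c) Theorem 3.1(a) and (b), with $\delta=1/2$, give $E_0d_1(\hat g_n,g_0)\le M_0E_0\bar R$ for $n\ge n_1$. By Lemma 4.1, changing one observation moves $\hat g_n$ by at most $2/n$ in $d_1$. With the weights held fixed, it moves $g^*$ by at most $2/n$ in expectation. Thus $d_1(\hat g_n,g_0)-M_0\bar R$ has nonpositive mean and changes by at most $(2+4M_0)/n$. The bounded differences inequality gives the claim. ∎

The next proof uses the formula of Daniels [10]: the order statistics of $n$ independent uniform variables on $(0,1)$ satisfy
$$
P\big(U_{(i)}>si/n\text{ for all }i\big)=1-s,\qquad0\le s\le1.\tag{4.6}
$$

**Proof of Theorem 3.4.** Let $b\le\infty$ be the end of the support, and put
$$
\mathcal X=\{0<x_1<\dots<x_n<b\},\qquad
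\Omega=\{0<t_1<\dots<t_n<1:\ t_i>si/n\text{ for all }i\}.
$$
For $x\in\mathcal X$, let $H_i(x)$ be the value at $x_i$ of the least concave majorant of the empirical distribution function. With $x_0=0$,
$$
nH_i(x)=i\vee\max_{0\le j<i<k\le n}\Big\{j+(k-j)\frac{x_i-x_j}{x_k-x_j}\Big\}.\tag{4.7}
$$
Define $T_i(x)=(1-s)G_0(x_i)+sH_i(x)$. Then $T$ is a locally Lipschitz map from $\mathcal X$ into $\Omega$. We show that it is a bijection and compute its Jacobian.

*Injectivity.* By (4.7), $H_i$ is invariant under scaling of $x$, and is nonincreasing in every coordinate other than $x_i$. Let $x\ne x'$. After exchanging them if necessary, $a=\max_jx_j'/x_j>1$. Let $i$ attain the maximum. Then $x'\le ax$ coordinatewise, with equality at $i$. So $H_i(x')\ge H_i(ax)=H_i(x)$. Since $G_0$ is strictly increasing on $(0,b)$, we get $T_i(x')>T_i(x)$.

*Surjectivity.* By invariance of domain, $T(\mathcal X)$ is open. The set $\Omega$ is convex, so it suffices to show that $T(\mathcal X)$ is closed in $\Omega$. Suppose that $T(x^{(l)})\to t\in\Omega$. Since $H_n=1$, the last coordinates converge to a point of $(0,b)$. Along a subsequence, $x^{(l)}$ converges to some $x$.

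Suppose that $x_1=0$, and let $i<n$ be the last index with $x_i=0$. Each term in braces in (4.7) then tends to $j<i$. This gives $t_i=si/n$, which is impossible. Hence $x_1>0$, and the slopes of the majorants to the right of $x_1^{(l)}$ stay bounded. Now $x_i=x_{i+1}$ would force $t_i=t_{i+1}$, which is also impossible. Thus $x\in\mathcal X$ and $T(x)=t$.

*Jacobian.* Outside the null set on which three of the points $(x_i,i)$ are collinear, the set of knots is locally constant. If $x_i$ is a knot, then $H_i=i/n$ locally. The only nonzero entry in row $i$ of the derivative of $T$ is then the diagonal entry $(1-s)g_0(x_i)$. If $x_i$ is not a knot, the diagonal entry is $(1-s)g_0(x_i)+s\hat g_n(x_i)$, and all other nonzero entries lie in columns of knots.

Listing the knots first makes the matrix triangular. Its determinant is therefore $(1-s)\mathcal E_s\prod_ig_0(x_i)$ almost everywhere. The order statistics have density $n!\prod_ig_0(x_i)$ on $\mathcal X$. The change of variables formula and (4.6) give
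$$
(1-s)E_0\mathcal E_s=n!\,\mathrm{Vol}(\Omega)=1-s.\qquad∎
$$

**Proof of Theorem 3.5.** Let $r=\hat g_n/g_0$ on $\{g_0>0\}$. Let $\psi$ be nondecreasing, with $\psi(y)\le\min\{\kappa,\log(1-s+sy)\}$ for a constant $\kappa$.

Consider a step $(a,b]$ of $\hat g_n$ containing $k$ observations. On this step $r$ is nondecreasing and $n\hat g_n=k/(b-a)$. The empirical distribution function lies below its majorant, so the $l$th observation of the step is at least $a+l(b-a)/k$. Hence the sum of $\psi(r(X_i))$ over the first $k-1$ observations is at least
$$
n\int_a^{b-(b-a)/k}\psi(r)\hat g_n\ \ge\ n\int_a^b\psi(r)\hat g_n-\kappa .
$$
Summing over the steps gives
$$
n\int\psi(r)\hat g_n\le\kappa K_n+(K_n-1)\log\frac1{1-s}+\log\mathcal E_s.\tag{4.8}
$$
By Theorem 3.4 and Markov's inequality, $P_0(\log\mathcal E_s>z)\le e^{-z}$.

(a) Take $\psi(y)=2s(1-y^{-1/2})$ and $\kappa=2s$. This is allowed because $\psi(y)\le s\log y\le\log(1-s+sy)$. The left side of (4.8) equals $snd_2^2(\hat g_n,g_0)$, which proves the inequality. For the ball, take $s=1/2$ and note that $2+2\log2<3.4$.

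(b) This is Lemma 4.4.

(c) Let $s<1/2$, $\psi(y)=\log\{1+s\min(y-1,s)\}$ and $\kappa=s^2$. Put
$$
\mathcal N=\{g_0>0,\ |r-1|\le s\},\qquad\Theta=n\int_{\mathcal N^c}(\hat g_n+g_0).
$$
By homogeneity, $\Theta\le C_s\,nd_4^4(\hat g_n,g_0)$. By (4.5), $\int_0^nm^{-2}\le4+8\log B$. Lemma 4.2(a) therefore bounds $E_0\Theta$ in terms of $s$ and $B$ alone.

Off $\mathcal N$ we have $\psi(r)\ge-2s$. On $\mathcal N$, the inequality $\log(1+z)\ge z-z^2$ gives
$$
\frac{\psi(r)\hat g_n}{s}\ge(\hat g_n-g_0)+(1-2s)\frac{(\hat g_n-g_0)^2}{g_0}.
$$
Also on $\mathcal N$,
$$
4(1-s)\big(\sqrt{\hat g_n}-\sqrt{g_0}\big)^2\le\frac{(\hat g_n-g_0)^2}{g_0}\le4(1+s)\big(\sqrt{\hat g_n}-\sqrt{g_0}\big)^2.\tag{4.9}
$$
Since $n|\int_{\mathcal N}(\hat g_n-g_0)|\le\Theta$, inequality (4.8) yields
$$
4(1-s)(1-2s)\,nd_2^2(\hat g_n,g_0)\le\Big(s+\frac1s\log\frac1{1-s}\Big)K_n+\frac{\log\mathcal E_s}{s}+7\Theta .
$$
Choosing $s$ small proves the first assertion.

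Let $g_0$ be uniform on $(0,1]$. Then $K_n/\log n\to1$ in probability (Sparre Andersen [24]), and $n\int_0^1(\hat g_n-1)^2/\log n\to1$ in probability (Groeneboom and Pyke [16]). By (4.6), $\hat g_n(0+)=O_P(1)$. So the part of $n\int_0^1(\hat g_n-1)^2$ that comes from $\mathcal N^c$ is at most $\{1\vee\hat g_n(0+)\}\Theta=O_P(1)$. As $s$ is arbitrary, (4.9) shows that $4nd_2^2(\hat g_n,g_0)/\log n\to1$ in probability. ∎

**Proof of Proposition 3.6.** Let $g_0(x)=\{(1+\tau)\max(x,1)\}^{-1}$ on $(0,e^\tau]$. Fix $n$ and let $\tau\to\infty$. The ratios of consecutive order statistics tend to infinity in probability. So, with probability tending to one, both $\hat g_n$ and $g^\circ$ jump at every observation. In that case $K_n=n$ and
$$
d_p^p(g^\circ,\hat g_n)=\frac1n\sum_{i=1}^n\big|(V_i/\bar V)^{1/p}-1\big|^p,\qquad\bar V=\frac1n\sum_{i=1}^nV_i.\tag{4.10}
$$
The set $\bigcup_i(X_i/\tau,X_i]$ has $\hat g_n$-mass tending to one and $g_0$-mass at most $n(\log\tau)/\tau$. Hence $d_p^p(\hat g_n,g_0)\to2$.

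Now let $\tau=\tau_n$ grow sufficiently fast. The average in (4.10) converges to $E|V_1^{1/p}-1|^p$, which equals $2/e$ for $p=1$ and $2-\sqrt\pi$ for $p=2$. By (4.4), $d_p^p(g^*,\hat g_n)$ has the same limit, and so do its posterior quantiles. ∎

## 5. Extension to testing submodels

The explicit ball also gives goodness-of-fit tests that need no asymptotic calibration. Let $\mathcal F_0$ be any subset of $\mathcal F$, such as the exponential, the convex or the completely monotone densities. Reject $g_0\in\mathcal F_0$ when $d_2(\hat g_n,\mathcal F_0)>r_n$.

**Corollary 5.1.** *This test has level $\beta$ for every $n$. There is $C=C(\beta)$ such that its power is at least $1-2\beta$ at every $g_0\in\mathcal F$ with $d_2(g_0,\mathcal F_0)>C\rho_{n,2}(g_0)$.*

**Proof.** The level follows from Theorem 3.5(a). By Theorem 3.5(b), (2.5) and Markov's inequality, $2r_n\le C\rho_2$ with probability at least $1-\beta$. If in addition the ball contains $g_0$, the triangle inequality forces rejection. ∎

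## Appendix

**Proof of Lemma 4.1.** We use the argument of Crandall and Tartar [9]. The map $\mathcal M$ preserves total mass. By (2.1), it is order preserving and positively homogeneous. For $a>0$ we thus have $\mathcal M\nu\vee a\mathcal M\nu'\le\mathcal M(\nu\vee a\nu')$. Integrating, and subtracting the mass of $a\nu'$, gives
$$
\int(\mathcal M\nu-a\mathcal M\nu')_+\le(\nu-a\nu')^+(0,\infty).
$$
The same holds with $\nu$ and $\nu'$ exchanged. Let $\omega$ be the probability measure on $[1,\infty)$ with distribution function $(1-a^{-1/p})^{p-1}$; for $p=1$ it is the point mass at 1. Differentiation shows that, for $y,z\ge0$,
$$
|y^{1/p}-z^{1/p}|^p=\int\{(y-az)_++(z-ay)_+\}\,\omega(da).
$$
Integrating the two inequalities against $\omega$ proves the lemma. ∎

In the next two proofs the $V_i$ are either standard exponential or all equal to one. The second choice gives $\mathcal M\mu=n\hat g_n$. Put $\hat\lambda(u)=\mathcal M\mu(x(u))$ and
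$$
\xi^+(u,t)=\sup_{t\le y\le n-u}\Big|\frac{S(u,u+y]}y-1\Big|,\qquad
\xi^-(u,t)=\sup_{t\le y\le u}\Big|\frac{S(u-y,u]}y-1\Big|,
$$
where an empty supremum is zero. The variables $nG_0(X_i)$ are uniform on $(0,n)$, so both ratios are reverse martingales in $y$ with mean one. The fourth central moment of $S(u,u+t]$ is at most $C(t+t^2)$. By Doob's inequality,
$$
E\,\xi^\pm(u,t)^4\le Ct^{-2},\qquad t\ge1.\tag{A.1}
$$
Fixing one endpoint in (2.1), and using the monotonicity of $\lambda$, gives
$$
\lambda(u+t)\{1-\xi^-(u+t,t)\}\le\hat\lambda(u)\le\lambda(u-t)\{1+\xi^+(u-t,t)\}.\tag{A.2}
$$
Each inequality holds whenever the argument of $\lambda$ in it lies in $(0,n)$. This use of (2.1) with a maximal inequality follows Zhang [28].

**Proof of Lemma 4.2.** (a) We bound $\int|(\mathcal M\mu)^{1/p}-(ng_0)^{1/p}|^p$ over each cell $(j,j+1]$, $0\le j<n$. Both functions vanish beyond $x(n)$.

Suppose first that $m\ge2$ on the cell. Apply (A.2) with $t=m(u)/2$, for which $\lambda(u-t)\le e^{1/\sqrt t}\lambda(u+t)$. By (A.1),
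$$
E|\hat\lambda(u)/\lambda(u)-1|^p\le Cm(u)^{-p/2}.
$$
Since $|y^{1/p}-1|\le|y-1|$ and $\lambda\,dx=du$, the expected contribution of the cell is at most $C\int_j^{j+1}m^{-p/2}$.

Otherwise $m<3$ on the cell, and it suffices to bound the expected contribution by a constant. The contribution is at most $1+\hat S(j,j+1]$. By (2.1), restricting $F$ to $[x(j),\infty)$ can only increase the slopes of its majorant. On this half-line, $F-F(x(j))$ lies below the concave function $\{1+\xi^+(j,1)\}(1+nG_0-j)$. Hence $\hat S(j,j+1]\le2\{1+\xi^+(j,1)\}$, which has bounded mean.

Summing over the cells gives $Ed_p^p(\mathcal M\mu/n,g_0)\le C\rho_p^p$. It remains to normalize in the exponential case. We have $d_p^p(g^\circ,\mathcal M\mu/n)\le|S(0,n]/n-1|^p$, whose mean is at most $Cn^{-p/2}\le C\rho_p^p$.

(b) Write $I=(v-L,v]$. By (A.1), $\xi^-(v,L/2)\le1/2$ except with probability $C/L^2$. On this event $S(v-y,v]\ge(y-L/2)/2$ for all $0\le y\le v$. So, on $[0,x(v)]$, the function $F$ lies below the concave function
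$$
F(x(v))-\tfrac12(v-nG_0-L/2).
$$
The least concave majorant of $F$ on $[0,x(v)]$ therefore increases by at least $L/4$ over $I$. By (2.1), its slopes do not exceed those of $\hat F$. ∎

**Proof of Lemma 4.3.** Let $t=2m(u)$, $k\ge4$ and $\eta=1/(k\sqrt t)$. We show that $A_1=2k^3$ works for large $k$. All limits below are as $k\to\infty$, uniformly in $n$, $g_0$ and $u$. By (2.3),
$$
\lambda(u-t)>e^{1/\sqrt t}\lambda(u+t)\qquad\text{if }t<\min(u,n-u).\tag{A.3}
$$

*The right side.* If $u+k^3t\ge n$, the contact point $n$ suffices. Otherwise put $\ell=(1+\eta)\lambda(u+kt)$. By (A.2) and (A.1),
$$
P\big(\hat\lambda(u+k^3t)\ge\ell\big)\le P\big(\xi^+(u+kt,(k^3-k)t)\ge\eta\big)\le Ck^{-2}.
$$
We show that $\hat\lambda(u)\ge\ell$ with probability tending to one. The slope of $\hat F$ then changes between the two points, so there is a contact point between them.

Let $Z(v)=F(x(v))-F(x(u))-\ell\{x(v)-x(u)\}$. It suffices to show that the supremum of $Z$ to the right of $u$ exceeds its supremum to the left. For $v\le u+kt$ we have $\ell/\lambda(v)\le1+\eta$. For $v<u-t$, (A.3) gives $\ell/\lambda(v)\le1-1/(4\sqrt t)$. Integrating these bounds,
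$$
\begin{aligned}
Z(u+y)&\ge S(u,u+y]-y-\sqrt t,&&0\le y\le kt,\\
Z(u-y)&\le y-S(u-y,u]+\sqrt t-y/(4\sqrt t),&&0\le y\le u.
\end{aligned}\tag{A.4}
$$

By (A.1), $\xi^-(u,\sqrt k\,t)\le1/(4\sqrt t)$ with probability tending to one. The second line of (A.4) is then at most $\sqrt t$ for $y\ge\sqrt k\,t$. Summing (A.1) over dyadic ranges gives $E\sup_{y\le z}|S(u-y,u]-y|\le C\sqrt z$ for $z\ge1$. Thus
$$
\sup_{v\le u}Z(v)=o_P(\sqrt{kt}).
$$

On the other hand, $kt\to\infty$ and $kt/n\le k^{-2}$. By the central limit theorem, the finite-dimensional laws of
$$
z\mapsto\{S(u,u+zkt]-zkt\}/\sqrt{kt},\qquad0\le z\le1,
$$
converge to those of a Brownian motion with variance parameter $EV_1^2$. Its maximum over $[0,1]$ is almost surely positive. Using a sufficiently fine finite grid, the first line of (A.4) shows that $\sup_{v>u}Z(v)/\sqrt{kt}$ is bounded away from zero in probability. This proves the required comparison.

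*The left side.* We may assume that $u-k^3t>0$. Put $\ell=(1-\eta)\lambda(u-kt)$. By (A.2) and (A.1), $\hat\lambda(u-k^3t)>\ell$ with probability tending to one. Now $\ell/\lambda(v)\ge1-\eta$ for $v\ge u-kt$, and (A.3) gives $\ell/\lambda(v)\ge1+1/(4\sqrt t)$ for $v>u+t$. With $Z$ defined for this $\ell$,
$$
\begin{aligned}
Z(u-y)&\ge y-S(u-y,u]-\sqrt t,&&0\le y\le kt,\\
Z(u+y)&\le S(u,u+y]-y+\sqrt t-y/(4\sqrt t),&&0\le y\le n-u.
\end{aligned}
$$
The same estimates show that, with probability tending to one, $Z$ attains its maximum strictly to the left of $u$. Then $\hat\lambda(u)\le\ell$, and the slope changes between $u-k^3t$ and $u$. ∎

**Proof of Lemma 4.4.** We have $E_0K_n=\int_0^nq(u)\,du$, where $q(u)$ is the probability that $X_1$ is a knot given $nG_0(X_1)=u$. We show that $q(u)\le C/m(u)$. We may assume that $m(u)\ge8$. Let $t=m(u)/2\le n/4$ and $L=\lfloor t/2\rfloor$.

Consider the other points $nG_0(X_i)$ that fall in $(u-t,u+t)$. Their law has a bounded density with respect to a unit rate Poisson process on this interval. Indeed, on configurations with $k$ points the density is
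$$
\frac{P(\mathrm{Poi}(n-2t)=n-1-k)}{P(\mathrm{Poi}(n)=n-1)},
$$
which is bounded by Stirling's formula. At the cost of a constant factor, we may therefore work with the Poisson process.

Let $u-\Gamma_l$ be its $l$th point to the left of $u$, and put $H=\max_{l\le L}\Gamma_l/l$. Let $N(y)$ be the number of points in $(u,u+y]$. We have $P(\Gamma_L\ge t)\le C/t$. At a knot, every chord of the empirical distribution function from the left is at least as steep as every chord to the right. If $\Gamma_L<t$, then by (2.3) this implies
$$
\sup_{0<y\le t}N(y)/y\le e^{1/\sqrt t}/H .
$$
Condition on $H$ and $N(t)$, and apply (4.6). With $Y=e^{1/\sqrt t}t/N(t)\in(0,\infty]$, which is independent of $H$, we obtain
$$
q(u)\le C/t+C\,E(1-H/Y)_+.\tag{A.5}
$$

We now bound $\Phi(v)=P(H\le v)$. For $v\ge1$, consider the random walk $vl-\Gamma_l$. By time reversal, at each time $l<L$ it is at its running maximum with probability at least $\Phi(v)$. From such a time the maximum increases in mean by $E(v-\Gamma_1)_+\ge1/e$. By Doob's inequality, the expected maximum up to time $L$ is at most $(v-1)L+2\sqrt L$. Hence
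$$
\Phi(v)\le e\,(v-1+2/\sqrt L),\qquad v\ge1.
$$
For $v<1$, rescaling the exponential spacings gives
$$
\Phi(v)=v^LE\big[e^{(1-v)\Gamma_L};\,H\le1\big]\le(ve^{1-v})^L\Phi(1)\le e^{-L(1-v)^2/2}\,\Phi(1).
$$
It follows that, for $y>0$,
$$
E(1-H/y)_+=\frac1y\int_0^y\Phi(v)\,dv\le C\{L^{-1}+(y-1)_+^2\}.
$$
The left side is also at most one. Finally,
$$
E\min\{1,(Y-1)_+^2\}\le4E(1-1/Y)^2\le C/t.
$$
Substituting in (A.5) gives $q(u)\le C/t$. ∎
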